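# Fast Rates for Semi-Dual Unbalanced Optimal Transport: a Short Proof by Monotone Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the statistical rates of Vacher and Vialard for the semi-dual estimator of unbalanced transport potentials. Each loss is approximated from below by an increasing chain of functions. The links of the chain are nonnegative, so the only deviations that matter are controlled by the inequality $e^{-s}\le 1-s+s^2$. A single estimate then yields both the entropy integral bound and the fast rate $n^{-1/(1+\alpha/2)}$, with explicit constants and without symmetrization, adaptive truncation, localization or Talagrand's inequality. The entropy hypothesis printed for the fast rate needs a correction: it must involve brackets, and on the target side it must concern the conjugate potentials. We prove the rate under this hypothesis, which covers the original applications, and we show by counterexamples that neither change can be omitted.

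## 1. Introduction

Unbalanced optimal transport (UOT) compares two positive measures by moving mass at a cost and paying a penalty for the mass that is created or destroyed. For the quadratic cost, it reduces to minimizing a functional of one convex potential, the *semi-dual*. Following the analysis of the balanced case by Hütter & Rigollet (2021), Vacher & Vialard (2022; 2023) estimate the optimal potential by minimizing the empirical semi-dual over a class $C$. Their main statistical result (2023, Theorem 3.3) has two parts. The error is always bounded by an entropy integral. It is moreover $O(n^{-1/(1+\alpha/2)})$ when the conjugate of the penalty is locally strongly convex and the entropy grows like $u^{-\alpha}$ with $\alpha<2$.

Their proof treats the two parts separately. The first invokes a Dudley-type bound. The second localizes the estimator, applies a maximal inequality for bracketing entropy (van der Vaart & Wellner, 1996, Lemma 3.4.2) and Bousquet's form of Talagrand's inequality, solves for the localization radius, and integrates a tail bound. Treatments of the balanced case also rely on localized empirical processes (Divol et al., 2022; Chewi et al., 2024, Section 3.6). The recent unbalanced rates of Ponnoprat et al. (2026) concern other estimators. The bracketing inequality is itself a substantial result, usually proved by the adaptive truncation of Ossiander (1987).

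In this article, we replace all of these tools by one elementary estimate. An empirical minimizer can only be misled by a loss whose empirical mean is too *small*, and for a nonnegative function such deviations are controlled by the second moment alone. It therefore suffices to chain along increasing approximations.

Several ingredients are borrowed.

- Sub-Gaussian lower tails for nonnegative variables are classical (see Maurer, 2003), and lower brackets are used for one-sided bounds by Zhang (2023).
- Running maxima of brackets, and the summation of their entropies, belong to the usual proof of Ossiander's bound, where they are combined with truncation (see van de Geer & Lederer, 2011, Section 6).
- A negative offset replaces localization in Liang et al. (2015). Balázs et al. (2016), the work closest to ours, apply it to the first link of a chain. They assume Orlicz-norm bounds on the increments, which $L^2$ brackets do not provide.
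- The stability estimate of Section 2 is due to Vacher and Vialard. We reprove it.

Our contribution is to observe that the monotonicity of the chain makes truncation unnecessary, and that the same finite lemma also handles the offset. We are not aware of an earlier use of this combination.

**Assumptions and notations** The measures $\mu,\nu$ are finite, positive and supported in the closed centered ball $B_R\subset\mathbb R^d$. We write $\langle f,\beta\rangle=\int f\,d\beta$, $\|f\|_\beta^2=\langle |f|^2,\beta\rangle$ and $q(x)=|x|^2/2$. The conjugate of $z$ is $z^*(y)=\sup_x\{x^\top y-z(x)\}$, and $C^*=\{z^*:z\in C\}$. Recall that if $z$ is $\lambda$-strongly convex, this supremum is attained only at $\nabla z^*(y)$, and $\nabla z^*$ is $1/\lambda$-Lipschitz. The logarithm of the covering number of $F$ at scale $u$ is $H(F,\|\cdot\|,u)$. Expectations of suprema are outer expectations when needed.

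## 2. Semi-dual Unbalanced Transport

### 2.1. The semi-dual objective

Let $\phi$ be the entropy function on $\mathbb R_+$ that defines the marginal penalty. Its conjugate $\phi^*$ is convex and nondecreasing. As Vacher and Vialard do, we assume that $\phi^*$ is differentiable on $\mathbb R$. Balanced transport corresponds to $\phi^*(s)=s$ and the Kullback–Leibler penalty to $\phi^*(s)=e^s-1$. The semi-dual is

$$J(z)=\langle\phi^*(z-q),\mu\rangle+\langle\phi^*(z^*-q),\nu\rangle .$$

An optimal potential $z_0$ is a minimizer of $J$ over convex functions. It defines the positive measures

$$\tilde\mu=(\phi^*)'(z_0-q)\,\mu,\qquad \tilde\nu=(\phi^*)'(z_0^*-q)\,\nu .$$

### 2.2. Stability at the optimum

Fix $\lambda>0$, $l\in\mathbb R$ and a function $b$. Let $\mathcal S$ be the convex set of $\lambda$-strongly convex functions $z\ge l$ such that $|z|\le b(r)$ on $B_r$ for every $r\geq 0$. Put

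$$R'=\max\Big\{R,\ \frac R\lambda+\sqrt{\frac{2(b(0)-l)}{\lambda}}\Big\},\qquad K=RR'+b(R').$$

Let $I\ge0$ be the strong convexity modulus of $\phi^*$ on $[-K-R^2/2,K]$. The error is measured by

$$d_\phi^\lambda(z,z_0)^2=\frac\lambda2\|\nabla z^*-\nabla z_0^*\|_{\tilde\nu}^2+\frac I2\Big(\|z-z_0\|_\mu^2+\|z^*-z_0^*\|_\nu^2\Big).$$

**Proposition 2.1.** *Every $z\in\mathcal S$ satisfies $\nabla z^*(B_R)\subset B_{R'}$, and $|z|,|z^*|\le K$ on $B_R$. If the optimal potential $z_0$ belongs to $\mathcal S$, then*

$$d_\phi^\lambda(z,z_0)^2\le J(z)-J(z_0).$$

The proof is in Section 5.1. It applies equally if $I$ is the modulus on any interval containing the values of $z-q$, $z^*-q$, $z_0-q$ and $z_0^*-q$ on $B_R$. In particular it covers the constant $I_K$ of Vacher and Vialard.

## 3. Statistical Rates

**Definition 3.1 (Empirical potential).** A weighted sample of $\mu$ is a measure $\hat\mu=\frac1n\sum_{i=1}^n a_i\delta_{X_i}$, where the pairs $(a_i,X_i)$ are independent, $0\le a_i\le1$ and $\mathbb E\hat\mu=\mu$. Given weighted samples $\hat\mu,\hat\nu$, let $\hat J$ be the semi-dual built from them. The empirical potential $\hat z$ is any measurable minimizer of $\hat J$ over $C$.

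Ordinary samples of probability measures have $a_i=1$. The bound $a_i\le 1$, which forces the masses to be at most $1$, is a normalization. For weights bounded by $M$, divide all four measures by $M$; this leaves $\hat z$ unchanged. The two samples need not be independent of each other.

We keep the assumptions of Vacher and Vialard.

**Assumption 3.2.** (i) $\mu$ and $\nu$ are supported in $B_R$. (ii) They have continuous densities on $B_R$. (iii) Some element of $C$ equals $z_0$ on $\operatorname{supp}\mu$ and has conjugate equal to $z_0^*$ on $\operatorname{supp}\nu$. (iv) $C\subset\mathcal S$. (v) $\phi^*$ is strongly convex on every compact interval.

**Definition 3.3 (Lower entropy).** A set $G$ of measurable functions is a *lower $u$-net* of $F$ for $\mu$ if every $f\in F$ admits $g\in G$ with $g\le f$ on $\operatorname{supp}\mu$ and $\|f-g\|_\mu\le u$. We denote by $H_\downarrow(F,\mu,u)$ the logarithm of the smallest size of such a net.

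The lower ends of a cover by brackets form a lower net. Hence $H_\downarrow$ is at most the $L^2(\mu)$ bracketing entropy.

**Theorem 3.4.** *Assume (i)–(iv). Set $L=\max\{1,(\phi^*)'(K)\}$, $P=1/(2L)$ and $b'=2K$. Then*

$$\mathbb E\big[d_\phi^\lambda(\hat z,z_0)^2\big]\le\mathcal E:=\mathbb E\big[J(\hat z)-J(z_0)\big],$$

*and the following bounds hold for all $n\ge1$.*

*(a) For every $0<\delta\le b'/P$,*

$$\mathcal E\le 2\delta+\frac{32}{\sqrt n}\int_{\delta/4}^{b'/P}\sqrt{H(C,L^\infty(B_{R'}),Pu)}\,du .$$

*(b) Assume also (v), and that for some $0\le\alpha<2$ and all $u>0$,*

$$H_\downarrow(C,\mu,u)\le P_\mu u^{-\alpha},\qquad H_\downarrow(C^*,\nu,u)\le P_\nu u^{-\alpha}.\tag{1}$$

*Then, with $A=L^\alpha\max\{P_\mu,P_\nu\}$ and $t=\min\{1/(2KL),\,I/(8L^2)\}$,*

$$\mathcal E\le\Big(8t+\frac{4A}{t}+\frac{128\sqrt A}{2-\alpha}\Big)\,n^{-\frac1{1+\alpha/2}} .$$

*If $H(C,L^\infty(B_{R'}),u)\le P_0u^{-\alpha}$ for all $u>0$, then (1) holds with $P_\mu=P_\nu=2^\alpha P_0$.*

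The class $C$ need not be convex. Both parts follow from the next inequality.

**Proposition 3.5 (Monotone chaining).** *Let $\hat\mu$ be a weighted sample of $\mu$, let $F$ be a class of measurable functions with values in $[-B,B]$, and put $H(u)=H_\downarrow(F,\mu,u)$. For $0<\delta\le\varepsilon$ and $0<t\le1/B$,*

$$\mathbb E\sup_{f\in F}\Big\{\langle f,\mu-\hat\mu\rangle-2t\|f\|_\mu^2\Big\}\le 2t\varepsilon^2+\frac{H(\varepsilon)}{nt}+\delta+\frac{16}{\sqrt n}\int_{\delta/4}^{\varepsilon}\sqrt{H(u)}\,du .$$

The proofs are in Sections 5.2 and 5.3.

**Comparison with the original statement** Part (a) is the first assertion of Vacher & Vialard (2023, Theorem 3.3), within the stated factor $64$. Part (b) has the conclusion of their second assertion. Their printed hypothesis, however, bounds the *covering* entropy of $C$ in $L^2(\mu)$ and in $L^2(\nu)$.

Condition (1) differs from it in two ways, both already needed by their argument. First, the maximal inequality they invoke (Hütter & Rigollet, 2021, Theorem 25) requires bracketing numbers. Second, under $\nu$ they apply it to the conjugates, and their Lemma 8.2 transfers entropy from $C$ to $C^*$ only in the supremum norm on a ball. Their applications (Corollary 3.4 and Proposition 5.3) start from entropy bounds in $L^\infty(B_{R'})$, so Theorem 3.4 serves for both.

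The printed version is in fact false, and it stays false if only one of the two changes is made.

**Proposition 3.6.** *Let $\phi^*(s)=e^s-1$. In each case below there are a probability measure $\mu=\nu$, a class $C$ satisfying (i)–(v), and constants $P_0,c_0>0$ with the stated properties. The samples are independent, i.i.d. and unweighted. The entropy bounds hold for all $u>0$, and the error bounds for infinitely many $n$.*

*(a) Both $C$ and $C^*$ have $L^2(\mu)$ covering entropy at most $P_0u^{-1}$, but $\mathbb E[d_\phi^\lambda(\hat z,z_0)^2]\ge c_0n^{-1/2}$.*

*(b) $H(C,L^\infty(\operatorname{supp}\mu),u)\le P_0u^{-1/2}$, but $\mathbb E[d_\phi^\lambda(\hat z,z_0)^2]\ge c_0n^{-3/4}$.*

The printed statement would give $n^{-2/3}$ and $n^{-4/5}$ respectively. The examples are built in Section 6 and play no role in the proof of Theorem 3.4.

## 4. Conclusion

Both rates for the semi-dual estimator follow from quadratic growth at the optimum and one exponential moment bound, applied along an increasing chain. Proposition 3.5 uses nothing about transport. It applies to other bounded empirical risk minimization problems in which the excess risk controls the second moment of the excess loss.

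## References

Balázs, G., György, A., and Szepesvári, C. Chaining bounds for empirical risk minimization. arXiv:1609.01872, 2016.

Chewi, S., Niles-Weed, J., and Rigollet, P. Statistical optimal transport. arXiv:2407.18163, 2024.

Divol, V., Niles-Weed, J., and Pooladian, A.-A. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.

Hütter, J.-C. and Rigollet, P. Minimax estimation of smooth optimal transport maps. *The Annals of Statistics*, 2021. Numbering as in arXiv:1905.05828.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 2003.

Ossiander, M. A central limit theorem under metric entropy with $L_2$ bracketing. *The Annals of Probability*, 1987.

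Ponnoprat, D., Isobe, N., and Imaizumi, M. Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport. arXiv:2605.08705, 2026.

Vacher, A. and Vialard, F.-X. Stability and upper bounds for statistical estimation of unbalanced transport potentials. arXiv:2203.09143, 2022.

Vacher, A. and Vialard, F.-X. Semi-dual unbalanced quadratic optimal transport: fast statistical rates and convergent algorithm. In *ICML*, 2023.

van de Geer, S. and Lederer, J. The Bernstein–Orlicz norm and deviation inequalities. arXiv:1111.2450, 2011.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Zhang, T. *Mathematical Analysis of Machine Learning Algorithms*. Cambridge University Press, 2023.

## 5. Proofs

### 5.1. Proposition 2.1

*Proof.* The point $\nabla z^*(0)$ minimizes $z$, so $\frac\lambda2|\nabla z^*(0)|^2\le b(0)-l$. Since $\nabla z^*$ is $1/\lambda$-Lipschitz, it maps $B_R$ into $B_{R'}$. Therefore

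$$z^*(y)=\max_{x\in B_{R'}}\{x^\top y-z(x)\}\qquad(y\in B_R),\tag{2}$$

and $|z|,|z^*|\le K$ on $B_R$.

Let $h=z-z_0$. For $s\in[0,1]$, put $z_s=z_0+sh\in\mathcal S$ and $T_s=\nabla z_s^*$. Then

$$-s\,h\circ T_0+\frac\lambda2|T_s-T_0|^2\ \le\ z_s^*-z_0^*\ \le\ -s\,h\circ T_s .\tag{3}$$

For the left inequality, compare the values of the $\lambda$-strongly convex function $x\mapsto z_s(x)-x^\top y$ at $T_0(y)$ and at its minimizer $T_s(y)$. For the right one, take $x=T_s(y)$ in the supremum defining $z_0^*(y)$.

The function $h$ is bounded and uniformly continuous on $B_{R'}$. As $s\downarrow0$, (3) therefore gives first $T_s\to T_0$ and then $(z_s^*-z_0^*)/s\to-h\circ T_0$, both uniformly on $B_R$. By optimality of $z_0$,

$$0\le\frac{d}{ds}J(z_s)\Big|_{s=0^+}=\langle h,\tilde\mu\rangle-\langle h\circ T_0,\tilde\nu\rangle .\tag{4}$$

Finally, the $I$-strong convexity of $\phi^*$ gives

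$$J(z)-J(z_0)\ge\langle h,\tilde\mu\rangle+\langle z^*-z_0^*,\tilde\nu\rangle+\frac I2\Big(\|h\|_\mu^2+\|z^*-z_0^*\|_\nu^2\Big).$$

Insert the left inequality of (3) with $s=1$, and use (4). □

### 5.2. Proposition 3.5

**Lemma 5.1.** *Let $t>0$, and let $G$ be a finite set of bounded measurable functions with $tg\ge-1$ for all $g\in G$. Then*

$$\mathbb E\max_{g\in G}\Big\{\langle g,\mu-\hat\mu\rangle-t\|g\|_\mu^2\Big\}\le\frac{\log|G|}{nt}.$$

*Proof.* Call $Z_g$ the expression in braces. Since $e^{-s}\le1-s+s^2$ for $s\ge-1$, and $a_i^2\le a_i$,

$$\mathbb E\,e^{-ta_ig(X_i)}\le\exp\Big(-t\,\mathbb E[a_ig(X_i)]+t^2\,\mathbb E[a_ig(X_i)^2]\Big).$$

Multiplying over $i$ and using $\mathbb E\hat\mu=\mu$ gives $\mathbb E e^{ntZ_g}\le1$. By Jensen's inequality, $\exp(nt\,\mathbb E\max_gZ_g)\le\sum_g\mathbb Ee^{ntZ_g}\le|G|$. □

If all $g\in G$ are nonnegative, *every* $t>0$ is allowed. If also $\|g\|_\mu\le\sigma$ on $G$, optimizing over $t$ gives

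$$\mathbb E\max_{g\in G}\langle g,\mu-\hat\mu\rangle\le2\sigma\sqrt{\frac{\log|G|}{n}} .\tag{5}$$

*Proof of Proposition 3.5.* Let $\varepsilon_k=2^{-k}\varepsilon$, and let $m\ge0$ be the first index with $\varepsilon_m\le\delta$. Then $\varepsilon_m>\delta/2$. We may assume $H(\varepsilon_m)<\infty$, since otherwise the integral is infinite. For $k\le m$, take a smallest lower $\varepsilon_k$-net $G_k$. Replacing each element $g$ by $\max\{g,-B\}$, we may assume that it takes values in $[-B,B]$ on $\operatorname{supp}\mu$.

Given $f\in F$, choose its lower approximations $g_k\in G_k$ and set $f_k=\max\{g_0,\dots,g_k\}$. Then

$$f_0\le f_1\le\dots\le f_m\le f,\qquad\|f-f_k\|_\mu\le\varepsilon_k .$$

We bound the three parts of $f=f_0+\sum_{k=1}^m(f_k-f_{k-1})+(f-f_m)$.

**First term** We have $f_0\in G_0$, $tf_0\ge-1$ and $\|f_0\|_\mu^2\le2\|f\|_\mu^2+2\varepsilon^2$. Lemma 5.1 gives

$$\mathbb E\sup_f\Big\{\langle f_0,\mu-\hat\mu\rangle-2t\|f\|_\mu^2\Big\}\le2t\varepsilon^2+\frac{H(\varepsilon)}{nt}.$$

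**Links** Since $0\le f_k-f_{k-1}\le f-f_{k-1}$, the $k$-th link is nonnegative and has norm at most $2\varepsilon_k$. As $f$ varies, it ranges over at most $|G_0|\cdots|G_k|$ functions. By (5) and the subadditivity of the square root,

$$\sum_{k=1}^m\mathbb E\sup_f\langle f_k-f_{k-1},\mu-\hat\mu\rangle\le\frac4{\sqrt n}\sum_{k=1}^m\varepsilon_k\sum_{j=0}^k\sqrt{H(\varepsilon_j)}\le\frac8{\sqrt n}\sum_{j=0}^m\varepsilon_j\sqrt{H(\varepsilon_j)} .$$

As $H$ is nonincreasing, $\varepsilon_j\sqrt{H(\varepsilon_j)}\le2\int_{\varepsilon_j/2}^{\varepsilon_j}\sqrt H$. The links thus contribute at most $\frac{16}{\sqrt n}\int_{\delta/4}^\varepsilon\sqrt H$.

**Remainder** Since $f-f_m\ge0$ and $\mu$ has mass at most $1$,

$$\langle f-f_m,\mu-\hat\mu\rangle\le\langle f-f_m,\mu\rangle\le\varepsilon_m\le\delta .$$

Adding the three bounds proves the claim. □

### 5.3. Theorem 3.4

*Proof.* Replace $z_0$ by the element of $C$ given by (iii). This changes none of $J(z_0)$, $\hat J(z_0)$ and $d_\phi^\lambda(\cdot,z_0)$. Indeed, by (ii) the interior of $\operatorname{supp}\nu$ has full $\nu$-measure, and the gradients of the two conjugates agree there. Proposition 2.1 now gives $\mathbb E[d_\phi^\lambda(\hat z,z_0)^2]\le\mathcal E<\infty$.

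For $z\in C$, define on $B_R$ the excess losses

$$f_z=\phi^*(z-q)-\phi^*(z_0-q),\qquad g_z=\phi^*(z^*-q)-\phi^*(z_0^*-q).$$

Let $H(u)$ be the larger of the lower entropies of $\{f_z\}$ for $\mu$ and of $\{g_z\}$ for $\nu$. The function $\phi^*$ is nondecreasing and $L$-Lipschitz on $(-\infty,K]$. Hence $|f_z|,|g_z|\le B:=2KL$, and

$$H(Lu)\le\max\big\{H_\downarrow(C,\mu,u),\,H_\downarrow(C^*,\nu,u)\big\}\le H(C,L^\infty(B_{R'}),u/2).\tag{6}$$

For the second inequality, the right side of (2) is $1$-Lipschitz in $z$ for the supremum norm. A uniform $u/2$-cover of $C$ on $B_{R'}$ therefore yields one of $C^*$ on $B_R$. Subtracting $u/2$ from the centers turns both covers into lower $u$-nets. This also proves the last sentence of the theorem.

Since $\hat J(\hat z)\le\hat J(z_0)$,

$$J(\hat z)-J(z_0)\le\langle f_{\hat z},\mu-\hat\mu\rangle+\langle g_{\hat z},\nu-\hat\nu\rangle .$$

Apply Proposition 3.5 to each term. For $0<\delta\le\varepsilon$ and $0<t\le1/B$, we obtain

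$$\mathcal E\le2t\,\mathbb E\big[\|f_{\hat z}\|_\mu^2+\|g_{\hat z}\|_\nu^2\big]+4t\varepsilon^2+\frac{2H(\varepsilon)}{nt}+2\delta+\frac{32}{\sqrt n}\int_{\delta/4}^\varepsilon\sqrt{H(u)}\,du .\tag{7}$$

**Part (a)** Take $\varepsilon=2B=b'/P$. The constant $-B$ alone is a lower $\varepsilon$-net, so $H(\varepsilon)=0$. Let $t\downarrow0$ in (7) and use (6).

**Part (b)** By (v), $I>0$, and Proposition 2.1 gives

$$\|f_z\|_\mu^2+\|g_z\|_\nu^2\le L^2\big(\|z-z_0\|_\mu^2+\|z^*-z_0^*\|_\nu^2\big)\le\frac{2L^2}{I}\big(J(z)-J(z_0)\big).$$

For the stated $t$, the first term on the right of (7) is therefore at most $\mathcal E/2$. By (1) and (6), $H(u)\le Au^{-\alpha}$. Letting $\delta\downarrow0$ yields

$$\frac{\mathcal E}2\le4t\varepsilon^2+\frac{2A}{t}\,\frac{\varepsilon^{-\alpha}}n+\frac{64\sqrt A}{2-\alpha}\,\frac{\varepsilon^{1-\alpha/2}}{\sqrt n}.$$

Choose $\varepsilon=n^{-1/(2+\alpha)}$. Then $\varepsilon^2$, $\varepsilon^{-\alpha}/n$ and $\varepsilon^{1-\alpha/2}/\sqrt n$ all equal $n^{-1/(1+\alpha/2)}$. □

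## 6. Additional results

We prove Proposition 3.6. Both examples contain potentials that overfit the target sample in a way that the entropy hypothesis does not detect.

### 6.1. A common construction

Let $\mu=\nu$ and $\phi^*(s)=e^s-1\ge s$. Since $z+z^*\ge2q$, we have $J\ge0=J(q)$. Thus $z_0=q$ is optimal, $\tilde\nu=\nu$ and $\hat J(q)=0$. Denote the two samples by $(X_i)$ and $(Y_i)$.

Take a bounded function $h$ such that $q+h$ is $\frac12$-strongly convex, a constant $c$ and a finite nonempty set $S$. Put

$$z=q+w,\qquad w=\max\Big\{h,\ c-\tfrac14\operatorname{dist}(\cdot,S)^2\Big\}.$$

As a maximum of $\frac12$-strongly convex functions, $z$ is $\frac12$-strongly convex. The identity $z^*(y)-q(y)=-\inf_x\{q(x-y)+w(x)\}$ gives

$$-w\le z^*-q\le-\inf w,\qquad z^*-q\le-c\ \text{ on }S,\qquad\hat J(z)\ge\inf w-\sup w .\tag{8}$$

In each example, $C_k$ consists of these potentials for a fixed pair $(h_k,c_k)$, with $S$ ranging over the nonempty subsets of bounded size of a compact set. We take $C=\{q\}\cup\bigcup_{k\ge k_0}C_k$ with $k_0$ large. Both $\|h_k\|_\infty$ and $c_k$ will tend to $0$. Then $C-q$ is compact in the supremum norm, so $\hat J$ attains its minimum, and (iii)–(v) hold with $\lambda=\frac12$.

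### 6.2. Proposition 3.6 (a)

*Proof.* Let $\mu$ be uniform on $B_1\subset\mathbb R^9$. With $s=s_k=2^{-k}$, take

$$h_k=s,\qquad c_k=s+4s^2,\qquad S\subset B_1,\quad|S|\le s^{-4}.$$

**Entropy** For $z\in C_k$, the functions $z-q-s$ and $z^*-q+s$ are bounded by $4s^2$ and vanish at distance greater than $4s$ from $S$, by (8). Their $L^2(\mu)$ norms are at most $4s^2(s^{-4}(4s)^9)^{1/2}=O(s^{9/2})$. For small $u$, all levels with $s^{9/2}\le u$, and their conjugates, are thus covered at scale $O(u)$ by $O(1/u)$ functions of the form $q+\text{constant}$.

There are $O(\log(1/u))$ other levels, and they have $|S|\le u^{-8/9}$. Rounding the points of $S$ to a $u$-net of $B_1$ changes $z$, and hence $z^*$, by $O(u)$ uniformly. Both entropies are therefore $O(u^{-8/9}\log(1/u))=O(1/u)$. They vanish for large $u$.

**Error** Let $n=s^{-4}$. With probability at least $1-n^2(4s)^9\to1$, no $X_i$ lies within $4s$ of any $Y_j$. On this event, the element of $C_k$ with $S=\{Y_1,\dots,Y_n\}$ satisfies

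$$\hat J(z)\le e^s+e^{-s-4s^2}-2=-3s^2+O(s^3).$$

By (8), $\hat J\ge-s^2$ at $q$ and on every $C_j$ with $j>k$. For large $k$, the minimizer therefore lies in some $C_j$ with $j\le k$. Then $\hat z-q\ge s$, so $d_\phi^\lambda(\hat z,q)^2\ge\frac I2s^2=\frac I2n^{-1/2}$. □

### 6.3. Proposition 3.6 (b)

*Proof.* Let $d=6$ and $s=s_k=2^{-5^k}$. Consider the intervals $D_k=[2^{-k},2^{-k}+s^3]$ and the slabs $\Omega_k=[0,1]^5\times D_k$.

The density of $\mu$ is a product of two probability densities. The first is continuous on $\mathbb R^5$ and supported in $[0,1]^5$. The second consists of a tent of mass $s_k^4$ on each $D_k$, $k\ge k_0$, and a tent on $[1,2]$ carrying the remaining mass. The heights $2s_k$ tend to $0$, so (i) and (ii) hold with $R=3$.

Fix a smooth compactly supported $\eta$ with $\eta''\ge-\frac12$ and $\eta(r)=1-r$ on $[-1,3]$. Multiplying $1-r$ by a sufficiently dilated cutoff gives such a function. Take

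$$h_k(x)=s^2\,\eta\Big(\frac{x_6-2^{-k}}{s}\Big),\qquad c_k=s^2-s^4,\qquad S\subset\Omega_k,\quad|S|\le2s^{-4}.$$

**Entropy** Let $z\in C_k$. On $\Omega_k$ we have $c_k\le h_k\le s^2$, so $w=h_k$. Near every other point of $\operatorname{supp}\mu$ we have $w=h_k=0$, and hence also $z^*=q$ at that point. Each $C_k$ thus restricts to a single function on $\operatorname{supp}\mu$, within $s_k^2$ of $q$. The entropy is at most $\log(1+\#\{k\geq k_0:s_k^2>u\})=O(u^{-1/2})$.

**Error of an element of $C_k$** Let $y\in\Omega_k$ with $\operatorname{dist}(y,S)>4s$, and put $x=y+se_6$, where $e_6$ is the last basis vector. Then

$$h_k(x)\ge c_k-s^2>c_k-\tfrac14\operatorname{dist}(x,S)^2 .$$

So $z=q+h_k$ near $x$, which gives $\nabla z(x)=y$ and $\nabla z^*(y)=y+se_6$. The excluded points of $\Omega_k$ carry a fraction $O(s^{-4}s^5)\le\frac12$ of its mass. Therefore

$$d_\phi^\lambda(z,q)^2\ge s_k^6/8\qquad\text{for every }z\in C_k.\tag{9}$$

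**Location of the minimizer** Let $n=s^{-8}$, and let $N_X,N_Y$ count the points of each sample in $\Omega_k$. These are independent binomial variables with parameters $(n,s^4)$. As $k\to\infty$, $s^2(N_Y-N_X)$ converges in law to $\mathcal N(0,2)$ and $s^4N_Y\to1$ in probability. For large $k$, the event

$$N_X+7s^{-2}\le N_Y\le2s^{-4}$$

thus has probability bounded away from $0$. On this event, take $S=\{Y_1,\dots,Y_n\}\cap\Omega_k$. By (8),

$$n\hat J(z)\le N_X(e^{s^2}-1)+N_Y(e^{-c_k}-1)\le s^2(N_X-N_Y)+s^4(N_X+2N_Y)\le-1 .$$

At $q$ and on every $C_j$ with $j>k$, (8) gives $\hat J\ge-O(s_{k+1}^2)=-O(s^{10})>-1/n$. Hence $\hat z\in C_j$ for some $j\le k$, and (9) gives $d_\phi^\lambda(\hat z,q)^2\ge s^6/8=n^{-3/4}/8$. □
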